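# Hiding the Jumps: Logarithmic Regret for Markov Jump Affine Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning of an unknown Markov jump affine model is studied when the state of the chain is never revealed. With revealed states, the optimal regret is known to grow as $\sqrt T$, for both quadratic regulation and revenue maximization. It is shown here that hiding the states lowers the regret. For Gaussian noise, and under explicit conditions on the dimensions, one policy has regret $O(\log T)$ at almost every parameter, measured against the optimal controller of the partially observed problem. This order cannot be improved. At almost every parameter of the same family, regret $o(\sqrt T)$ is impossible if the states are revealed. The main step is to prove that the optimal controller, for which no formula is available, excites the system in every input direction. For two states, this follows from the transcendence of the marginal value of information. For more states, it follows from a rank constraint on the gradient of the optimal average cost.

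**Index Terms:** Online learning, hidden Markov models, dual control, persistent excitation, dynamic pricing.

## I. Introduction

We consider a memoryless affine system whose coefficients switch among $K$ unknown values according to an unknown Markov chain. A decision maker chooses inputs in $\mathbb R^n$, either to hold the output near a target or to maximize revenue. Baltaoglu, Tong, and Zhao [1] showed that the optimal worst-case regret is $\Theta(\sqrt T)$. Their decision maker is told the state of the chain after each period. A retailer, however, often sees sales without seeing the regime that produced them. What happens to the regret when the jumps are hidden?

Hiding the jumps makes control more expensive and turns regression into mixture estimation. Nevertheless, we show that it makes *learning* much cheaper.

With revealed states, the optimal controller uses only $K$ inputs. If $K\le n$, they lie in a hyperplane, and the slopes across that hyperplane must be learned by costly experiments. With hidden states, the optimal input depends on a belief that ranges over a continuum. Even for $K=2$, the resulting curve of inputs may span all of $\mathbb R^n$.

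The difficulty is to prove that it does. The input affects how much the output reveals about the state, so the optimal controller solves a partially observed Markov decision process (POMDP). It is not known to be continuous or unique, and its search for information could conceivably push it into a hyperplane.

### A. Related Work

Without jumps, regulation of a square invertible system has logarithmic regret [2], whereas revenue maximization has regret of order $\sqrt T$ [3], [4]. Ziemann and Sandberg [5] traced square-root regret in memoryless control to singular Fisher information under the optimal policy.

Logarithmic or polylogarithmic regret has been obtained by assuming that this obstruction is absent. Examples are persistent excitation in partially observed linear systems [6] and controller identifiability in linear-quadratic regulation [7], [8]. In pricing, Qiang and Bayati [9] showed that exogenous covariates can replace exploration. Here the excitation is produced by the optimal controller itself, and it has to be proved.

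Pricing under a hidden Markov demand with known parameters was studied in [10] and [11]. With unknown parameters, regret against the optimal belief-based policy has been bounded by $\tilde O(T^{2/3})$ for regime switching bandits and finite POMDPs [12], [13], and by $\tilde O(\sqrt T)$ when the observation model is known [14]. The $O(\log T)$ bound of [15] requires a finite parameter set. These works have finitely many actions, so the hyperplane obstruction does not arise in them. Recent fast rates for continuous control assume growth, margin, or stability conditions on the optimal action-value function [16], [17]. We assume none of these.

### B. Summary of Results

We treat three cases, where $m\ge n$ is the output dimension:

- **(a)** $K=2$ and $m\ge2$, for either objective;
- **(b)** revenue maximization with $n\ge K(K-1)$;
- **(c)** quadratic regulation with $m\ge K(n+1)$.

In each case, at almost every parameter, no optimal controller is confined to a hyperplane (Theorem 1). A certainty equivalent policy that probes only finitely often then has regret $O(\log T)$ (Theorem 2). This order is optimal when $n>K^2$ (Theorem 3). With revealed states and $K\le n$, the regret is not $o(\sqrt T)$ at almost every parameter (Theorem 4). The improvement therefore comes from hiding the states, and not from discarding a null set.

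The two numerical examples of [1] have $(K,m,n)=(2,24,24)$ for regulation and $(3,10,10)$ for revenue. These dimensions satisfy the conditions of all four theorems.

We use several known tools: Blackwell's comparison of experiments [18], the option-pricing form of the value of Gaussian information [19], Alexandrov's theorem [20], first-order identifiability of mixtures [21], and Hellinger bounds for likelihood ratios [22]. Theorem 4 adapts the argument of [3]–[5].

## II. Problem Formulation

Let $s_t$ be a Markov chain on $\{1,\dots,K\}$, $K\ge2$, with transition matrix $P$ and with $s_1$ uniform. The output is

$$y_t=\mu_{s_t}(x_t)+w_t,\qquad \mu_j(x)=A_jx+b_j=M_jz,$$

where $x_t\in\mathbb R^n$, $M_j=[A_j\ b_j]$, and $z=(x,1)\in\mathbb R^{n+1}$. The $w_t$ are i.i.d. $N(0,I_m)$ and independent of the chain.

The stage cost is $|y_t|^2$ for regulation, with the target absorbed into the $b_j$. It is $-x_t^\top y_t$ for revenue maximization, where $m=n$. As in [1], each $A_j$ has full column rank, and $A_j+A_j^\top\prec0$ for revenue. The expected stage cost $\mathcal J_j(x)$ in state $j$ is then a strongly convex quadratic.

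The unknown parameter $\theta=(M_1,\dots,M_K,P)$ lies in a known compact set $\Theta$ on which these conditions hold and $P$ has positive entries. We may assume that $\Theta$ is invariant under relabeling the states, and we write $\mathsf d$ for Euclidean distance minimized over relabelings. "Almost every" refers to Lebesgue measure. Uniform bounds are taken over a compact neighborhood of $\Theta$, on which all $p_{ij}\ge p_0>0$. Positive constants $c,C$ may change between occurrences.

With *hidden jumps*, a possibly randomized policy chooses $x_t$ from the past inputs and outputs. With *observed jumps*, it also sees $s_1,\dots,s_{t-1}$. In either setting, the regret of a policy $\pi$ is

$$\mathcal R_T^\pi(\theta)=\mathbb E_\theta^\pi\sum_{t\le T}\mathcal J_{s_t}(x_t)-\inf_{\pi'}\mathbb E_\theta^{\pi'}\sum_{t\le T}\mathcal J_{s_t}(x_t).$$

The infimum is over policies that know $\theta$ and receive the same kind of observations as $\pi$. The two settings thus have different benchmarks. In each, regret measures the cost of not knowing $\theta$.

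## III. Online Learning with Hidden Jumps

### A. The Known-Model Controller and Regret

Let $\Delta$ be the probability simplex and $\Delta_0=\{\beta\in\Delta:\min_j\beta_j\ge p_0\}$. Let $\beta_t$ be the conditional law of $s_t$ before $y_t$ is seen. It obeys

$$\beta_{t+1}=P^\top\alpha(\beta_t,x_t,y_t)\in\Delta_0,\qquad \alpha_j(\beta,x,y)\propto\beta_je^{-|y-\mu_j(x)|^2/2}.$$

Write $\mathcal J(\beta,x)=\sum_j\beta_j\mathcal J_j(x)$, $\bar\mu=\sum_j\beta_j\mu_j$, and $\bar A=\sum_j\beta_jA_j$. Gradients of $\mathcal J$ are taken in $x$.

**Lemma 1.** *There is a constant $C_0$ such that, for each $\theta$, some number $g(\theta)$ and some concave $C_0$-Lipschitz function $h:\Delta_0\to[-C_0,C_0]$ satisfy*

$$g(\theta)+h(\beta)=\min_xQ(\beta,x),\qquad Q(\beta,x)=\mathcal J(\beta,x)+\mathbb E\,h\big(P^\top\alpha(\beta,x,y)\big),\tag{1}$$

*where $y\sim\sum_j\beta_jN(\mu_j(x),I)$. All minimizers lie in a fixed ball.*

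*Proof:* See Appendix.

Telescoping (1) gives, for every policy,

$$\mathcal R_T=\mathbb E\sum_{t\le T}\big(\mathcal J_{s_t}(x_t)-g\big)+O(1)=\mathbb E\sum_{t\le T}\big(Q(\beta_t,x_t)-\min_xQ(\beta_t,x)\big)+O(1).\tag{2}$$

Hence $g$ is the optimal average cost. An *optimal controller* for $\theta$ runs the filter of $\theta$ and applies $\xi(\beta)$, where $\xi$ is a Borel selection of minimizers in (1) for some $h$ as in Lemma 1.

The Arzelà–Ascoli theorem gives the following *closure property*. If $\theta_l\to\theta$, then along a subsequence the functions $h_l$ converge uniformly to a solution for $\theta$, and limits of minimizers are minimizers.

Put $k=K-1$ and

$$D(x)=[\mu_j(x)-\mu_K(x)]_{j\le k},\qquad \mathcal S(x)=\sum_{j\le k}(A_j-A_K)^\top\operatorname{range}D(x).$$

Thus $\mathcal S(x)$ is a subspace of $\mathbb R^n$ of dimension at most $k^2$. We use two definitions.

- The parameter $\theta$ is **separated** if $D(x)$ has rank $k$ at every minimizer in (1), for every $h$ and every $\beta\in\Delta_0$.
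- The parameter $\theta$ is **flat** if, for some optimal controller, $\xi(P^\top\alpha)$ lies in one affine hyperplane for almost every $\alpha\in\Delta$.

By the closure property, the separated parameters form an open set. On its compact subsets, the singular values of $D$ at minimizers are bounded away from zero.

**Lemma 2.** *For all $\beta\in\Delta_0$ and $x\in\mathbb R^n$,*

$$Q(\beta,x)-\min Q(\beta,\cdot)\ge c\operatorname{dist}^2\big(\nabla\mathcal J(\beta,x),\mathcal S(x)\big).\tag{3}$$

*If $m\ge K(K-1)$ or $m\ge K(n+1)$, then almost every $\theta$ is separated.*

*Proof:* See Appendix.

We next perturb the closed loop without differentiating the controller. Fix a separated $\theta$ and an optimal controller $\xi$. Consider the Markov chain that moves from $(j,\beta)$ as follows, with $x=\xi(\beta)$:

1. It pays $\mathcal J_j(x)+\chi_j(\beta)$.
2. It draws $y\sim N(\mu_j(x)+\delta_j(\beta),I)$ and replaces $\beta$ by $P^\top\alpha(\beta,x,y)$.
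3. It independently draws the next state from row $j$ of a transition matrix $P'$.

Here $\chi_j$ and $\delta_j$ are Borel functions. Let $\mathsf E$ denote expectation over the stationary law of $\beta$ when $\chi=\delta=0$ and $P'=P$.

**Lemma 3.** *There are bounded Borel functions $\Lambda_j:\Delta_0\to\mathbb R^m$ and a linear functional $\Lambda_0$ with the following property. If $\chi$, $\delta$, and $P'-P$ are bounded by a sufficiently small $\tau$, then the chain satisfies a Doeblin condition and has average cost*

$$g(\theta)+\mathsf E\sum_j\big(\beta_j\chi_j+\Lambda_j^\top\delta_j\big)+\Lambda_0(P'-P)+O(\tau^2).\tag{4}$$

*All constants are uniform in $\xi$ and locally uniform in $\theta$. Under $\mathsf E$, we have $\beta=P^\top\alpha$, where the law of $\alpha$ is equivalent to Lebesgue measure on $\Delta$.*

*Proof:* See Appendix.

Evaluating at $x=\xi(\beta)$, define

$$G_j=\Lambda_j+2\beta_j\mu_j\ \ \text{(regulation)},\qquad G_j=\Lambda_j-\beta_jx\ \ \text{(revenue)}.$$

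Stack the $G_j$ into $G(\beta)\in\mathbb R^{Km}$, and stack the $M_j$ into $M\in\mathbb R^{Km\times(n+1)}$.

For any bounded Borel function $a(\beta)$, a policy may feed $y+\tau a$ to the filter. It may also apply the input $\xi+\tau a$ while the filter still uses $\xi$. Neither change can reduce the average cost below $g$, for either sign of $\tau$. Hence (4) gives

$$\sum_j\Lambda_j=0,\qquad \nabla\mathcal J+\sum_jA_j^\top\Lambda_j=0\qquad\text{almost surely under }\mathsf E.\tag{5}$$

**Lemma 4.** *For almost every separated $\theta$, there is a constant $C$ with the following property. For all $\vartheta$ near $\theta$, any optimal controller for $\vartheta$, run on the system $\theta$ for $t$ steps from any state and internal belief, has expected cost at most*

$$t\big(g(\theta)+C|\vartheta-\theta|^2\big)+C.$$

*Proof:* Let $\xi$ be optimal for $\vartheta$, and let $g_\xi(\theta)$ be its average cost on $\theta$. Lemma 3, applied at $\vartheta$, gives

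$$g(\theta)\le g_\xi(\theta)=g(\vartheta)+\langle\psi_\xi,\theta-\vartheta\rangle+O(|\theta-\vartheta|^2),\tag{6}$$

where the $M$-block of $\psi_\xi$ is $\mathsf E[Gz^\top]$. Thus $g-C|\cdot|^2$ is locally concave on the separated set, with supergradient $\psi_\xi-2C\vartheta$ at $\vartheta$.

We use Alexandrov's theorem in the following form [20, Theorem 14.25]. At almost every point $\theta$, a concave function $f$ has a second-order Taylor expansion with some Hessian $H$, and all its supergradients at $\theta+u$ equal $\nabla f(\theta)+Hu+o(|u|)$. Call the corresponding points for $g$ *regular*.

At a regular $\theta$, we have $\psi_\xi=\nabla g(\theta)+O(|\vartheta-\theta|)$. Substituting this and the expansion of $g(\vartheta)$ into (6) gives $g_\xi(\theta)-g(\theta)=O(|\vartheta-\theta|^2)$. The Doeblin condition bounds the effect of the initial condition by a constant. ∎

### B. Self-Excitation of the Optimal Controller

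Two different arguments rule out flatness. For $K=2$, write $\beta$ for $\beta_1$. The last term of $Q$ depends on $x$ only through $\Gamma(x)=|\mu_1(x)-\mu_2(x)|^2$. Denote this term by $F(\beta,\Gamma)$. The marginal value of information is $\phi=-\partial F/\partial\Gamma$.

**Lemma 5.** *The function $\phi$ is analytic on $(0,1)\times(0,\infty)$. Either it vanishes identically, or its graph meets every semialgebraic set of dimension at most one in a countable set.*

*Proof:* See Appendix.

For general $K$, let $U$, $U_0$, and $W$ be the spaces of functions of $\beta$, modulo $\mathsf E$-null sets, spanned by the entries of $z=(\xi,1)$, of $\xi$, and of $G$, respectively. Flatness means that $\dim U\le n$ for some optimal controller.

**Lemma 6.** *For almost every separated $\theta$, every optimal controller satisfies*

$$\dim U\le n\ \Rightarrow\ \dim W\le\dim U,\qquad\quad \dim U_0<n\ \Rightarrow\ \dim W\le\dim U_0.$$

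*Proof:* See Appendix.

**Theorem 1.** *In each of the cases (a), (b), and (c), almost every $\theta$ is separated and not flat.*

*Proof:* Separation follows from Lemma 2. We discard the null set where $\det P=0$, so that $P^\top\Delta$ has interior in $\Delta$. Suppose that an optimal controller satisfies $\eta^\top z(\beta)=0$ for almost every $\beta\in P^\top\Delta$, where $\eta\ne0$.

*Case (a).* A minimizer satisfies $\nabla\mathcal J(\beta,x)-\varphi\nabla\Gamma(x)=0$ with $\varphi=\phi(\beta,\Gamma(x))$. Regard $\varphi$ as a free real variable, and write this equation as

$$\Sigma(\beta,\varphi)\,x+r(\beta,\varphi)=0.\tag{7}$$

Both coefficients are affine in $(\beta,\varphi)$. The matrix $\Sigma$ is symmetric, does not involve $b_1,b_2$, and is positive definite at $\varphi=0$. We need two facts, each valid for almost every $\theta$.

First, *for almost every $\beta$, equation (7) has no solution with $\Sigma$ singular.* Fix $\beta$, and fix $A_1,A_2$ outside the null set where $\bar A$ is not injective. Only finitely many $\varphi$ make $\Sigma$ singular. For each, choose $0\ne v\in\ker\Sigma$. Solvability requires $v^\top r=0$. Adding a vector $a$ to both $b_j$ changes $v^\top r$ by $2a^\top\bar Av$ for regulation and by $-a^\top v$ for revenue. So solvability confines $(b_1,b_2)$ to a hyperplane, and Fubini's theorem gives the claim.

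Second, *the myopic inputs $\arg\min_x\mathcal J(\beta,x)$, $0<\beta<1$, lie in no hyperplane.* Both objectives can realize, up to additive constants,

$$\mathcal J_1=\sum_{i\le n}\big((1+i)x_i^2-2x_i\big),\qquad \mathcal J_2=|x|^2.$$

The myopic input then has entries $\beta/(1+i\beta)$. These functions and the constant $1$ are linearly independent, so the vectors $z$ at some $n+1$ beliefs have nonzero determinant. That determinant is rational in $M$, and hence nonzero almost everywhere.

Where $\Sigma$ is invertible, put $x(\beta,\varphi)=-\Sigma^{-1}r$. By the second fact, $\eta^\top(x(\beta,\varphi),1)$ is a rational function that does not vanish identically, even on $\varphi=0$. The image of its zero set under

$$(\beta,\varphi)\mapsto\big(\beta,\ \Gamma(x(\beta,\varphi)),\ \varphi\big)$$

is therefore semialgebraic of dimension at most one. By flatness and the first fact, this image contains uncountably many points of the graph of $\phi$. Lemma 5 forces $\phi\equiv0$. But the zero set has only finitely many points with $\varphi=0$, a contradiction.

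*Case (b).* By case (a), we may assume $K\ge3$. The identities (5) read

$$\sum_jG_j=-x,\qquad \sum_jA_j^\top G_j=\bar\mu .$$

The first gives $U_0\subset W$. If $U_0=U$, Lemma 6 gives $W=U$. Otherwise $\dim U_0<n$, and Lemma 6 gives $W=U_0$. In both cases $W\subset U$, so the second identity gives $\bar\mu=Xz$ for a constant matrix $X$.

Hence $\sum_j\beta_jM_j-X$, as a map from $\eta^\perp$ to $\mathbb R^n$, is singular for almost every $\beta\in P^\top\Delta$. Its determinant is a polynomial, so it vanishes whenever $\sum_j\beta_j=1$. Letting $\beta$ tend to infinity along a line shows that $\sum_j\gamma_jM_j$ has a nonzero kernel vector in $\eta^\perp$ whenever $\sum_j\gamma_j=0$.

Apply this to $(M_1-M_3)+\lambda(M_2-M_3)$ for $\lambda=0,\dots,n$. For almost every $M$, the $n+1$ vectors of signed maximal minors of these matrices are linearly independent. Indeed, their determinant is a polynomial in $M$. It is a nonzero Vandermonde determinant, up to sign, when $M_1-M_3=[0\ I]$ and $M_2-M_3=-[I\ 0]$. These vectors span the respective kernels and cannot all lie in $\eta^\perp$, a contradiction.

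*Case (c).* By (5), $\sum_jG_j=2[M_1\cdots M_K](\beta\otimes z)$, and this matrix is injective for almost every $\theta$. Thus $\beta_jU\subset W$ for every $j$. Summing over $j$ gives $U\subset W$, so $W=U$ by Lemma 6. Now $\beta_1U\subset U$ and $1\in U$. The finite-dimensional space $U$ then contains every power of $\beta_1$, which is impossible. ∎

### C. A Policy That Eventually Stops Probing

The policy works in epochs $r=1,2,\dots$ of length $2^r$. Let $\Theta_r$ be a maximal $2^{-r/2}$-separated subset of $\Theta$. Let $L_r(\vartheta)$ be the likelihood of all outputs seen before epoch $r$. At the start of the epoch, the policy proceeds as follows.

1. Choose $\hat\theta_r\in\arg\max_{\Theta_r}L_r$.
2. Form $\mathcal C_r=\{\vartheta\in\Theta_r:L_r(\vartheta)\ge e^{-r^2}L_r(\hat\theta_r)\}$.
3. If $\mathsf d(\vartheta,\hat\theta_r)\le1/r$ for all $\vartheta\in\mathcal C_r$, run an optimal controller for $\hat\theta_r$ throughout the epoch, starting from the uniform belief.
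4. Otherwise *probe*: draw each input independently and uniformly from $\{0,\mathbf e_1,\dots,\mathbf e_n\}$.

The policy uses bounded inputs and does not know $T$. As in [12]–[15], we do not address the computational cost of solving the known-model problem.

### D. Regret Analysis

The next lemma converts excitation into information. The main point is that the mixture components seen at different inputs must be labeled consistently. Distinct transition probabilities ensure this.

**Lemma 7.** *Let $\theta$ be separated and not flat. Suppose that the entries of $P$ are distinct and that $D$ has rank $k$ at the probing inputs. Then there are $c,\delta_0>0$ with the following property.*

*Generate three consecutive inputs either by probing or by an optimal controller for some $\vartheta$ with $\mathsf d(\vartheta,\theta)\le\delta_0$, started from any internal belief. Let $\mathbb P,\mathbb P'$ be the laws of the inputs and outputs under $\theta$ and under $\theta'\in\Theta$, with arbitrary initial state laws in $\Delta_0$. Then*

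$$\mathrm{TV}(\mathbb P,\mathbb P')\ge c\,\mathsf d(\theta,\theta').$$

*Proof:* See Appendix.

**Theorem 2.** *At almost every $\theta\in\Theta$ that is separated and not flat, the policy satisfies*

$$\mathcal R_T(\theta)\le C_\theta\log T\qquad(T\ge2),$$

*and its expected total number of probing steps is finite. In cases (a), (b), and (c), this holds at almost every $\theta\in\Theta$.*

*Proof:* Discard a null set so that Lemmas 4 and 7 apply. Choose $\theta_r\in\Theta_r$ with $|\theta_r-\theta|\le2^{-r/2}$.

The quantity $\mathbb E[L_r(\theta)/L_r(\theta_r)]$ is one plus a $\chi^2$-divergence, so it can only increase if the states are added to the data. With the states added, each step contributes a factor of at most $1+C2^{-r}$. Hence

$$\mathbb E\big[L_r(\theta)/L_r(\theta_r)\big]\le C.\tag{8}$$

Let $\mathcal G_r$ be the event that epoch $r$ probes or that $\mathsf d(\hat\theta_r,\theta)\le\delta_0$. This event is determined at the start of the epoch. On it, Lemma 7 bounds the conditional Hellinger affinity between $\theta$ and $\vartheta$, over each block of three steps, by $\exp(-c\,\mathsf d(\vartheta,\theta)^2)$. Every other step has affinity at most one. Thus, for $r\ge3$,

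$$\mathbb E\Big[\sqrt{L_r(\vartheta)/L_r(\theta)};\ \mathcal G_{r-1}\Big]\le\exp\big(-c2^r\mathsf d(\vartheta,\theta)^2\big).$$

Without the restriction to $\mathcal G_{r-1}$, this expectation is at most one. Apply Markov's inequality to $(L_r(\vartheta)/L_r(\theta_r))^{1/4}$, followed by the Cauchy–Schwarz inequality and (8). This gives

$$\Pr\big(L_r(\vartheta)\ge e^{r^2}L_r(\theta_r)\big)\le Ce^{-r^2/4},\tag{9}$$

$$\Pr\big(L_r(\vartheta)\ge e^{-u}L_r(\theta_r),\ \mathcal G_{r-1}\big)\le C\exp\big(u/4-c2^r\mathsf d(\vartheta,\theta)^2\big).\tag{10}$$

Since $|\Theta_r|\le e^{Cr}$, inequality (9) gives $\Pr(\theta_r\notin\mathcal C_r)=O(4^{-r})$. For large $r$, the event $\theta_r\in\mathcal C_r$ implies $\mathcal G_r$. So $\Pr(\mathcal G_r^c)=O(4^{-r})$.

If epoch $r$ probes, some member of $\mathcal C_r$ is at distance more than $1/(2r)$ from $\theta$. By (10) with $u=r^2$, probing has probability $O(4^{-r})$. The expected number of probing steps is therefore finite.

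Finally, (10) with $u=0$ gives

$$\mathbb E\big[\mathsf d(\hat\theta_r,\theta)^2;\mathcal G_{r-1}\big]\le C\sum_{\vartheta\in\Theta_r}\mathsf d(\vartheta,\theta)^2e^{-c2^r\mathsf d(\vartheta,\theta)^2}\le C2^{-r}.$$

The last step holds because at most $Cl^{C}$ grid points lie within distance $l2^{-r/2}$ of $\theta$, for each $l\ge1$.

By Lemma 4, each epoch, or initial part of an epoch, contributes at most a constant to the first sum in (2). There are $O(\log T)$ epochs. ∎

### E. A Matching Lower Bound

**Theorem 3.** *Let $n>K^2$. For either objective and every policy with hidden jumps,*

$$\limsup_{T\to\infty}\mathcal R_T(\theta)/\log T>0\qquad\text{for almost every }\theta\in\Theta.$$

*The policy may depend on $T$.*

*Proof:* See Appendix.

## IV. Comparison with Observed Jumps

The lower bounds of [1] concern the worst case over parameters. A comparison with Theorem 2 requires a bound at almost every parameter.

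**Theorem 4.** *Let $2\le K\le n$. For either objective and every policy with observed jumps,*

$$\limsup_{T\to\infty}\mathcal R_T(\theta)/\sqrt T>0\qquad\text{for almost every }\theta\in\Theta.$$

*The policy may depend on $T$.*

*Proof:* See Appendix.

With observed jumps, the stochastic approximation policy of [1, Theorems 1 and 5] has regret $O(\sqrt T)$. We obtain the following.

**Corollary 1.** *In cases (a), (b), and (c), with $n>K^2$, the best regret order attainable at almost every parameter is $\sqrt T$ when the jumps are observed and $\log T$ when they are hidden.*

## V. Conclusion

Hiding the state of a Markov jump affine model can reduce the cost of learning from $\sqrt T$ to $\log T$. A controller that must track the state varies its input enough to identify the whole model.

The results assume a known number of states and isotropic Gaussian noise of known variance. The constant in Theorem 2 is not claimed to be uniform in $\theta$. For regulation with $K\ge3$ and $m<K(n+1)$, we have not proved that the flat parameters form a null set. We have also not proved the logarithmic lower bound for $n\le K^2$.

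## Appendix

### Proof of Lemma 1

Let $V$ be the optimal discounted cost on $\Delta$, for a discount factor below one. It is bounded and satisfies the discounted Bellman equation. It is concave because it is an infimum of linear functions. Let $\omega$ be its oscillation on $\Delta$.

Any $\beta,\beta'\in\Delta_0$ satisfy $\beta=p_0\beta'+(1-p_0)\beta''$ for some $\beta''\in\Delta$. By concavity, the oscillation of $V$ on $\Delta_0$ is at most $(1-p_0)\omega$. Every updated belief lies in $\Delta_0$, so the Bellman equation gives

$$\omega\le\max_j\mathcal J_j(0)-\min_{j,x}\mathcal J_j(x)+(1-p_0)\omega.$$

Thus $\omega$ is bounded independently of the discount factor. By concavity, so is the Lipschitz constant of $V$ on $\Delta_0$.

Subtract from $V$ its value at the uniform belief, and let the discount factor tend to one along a uniformly convergent subsequence. This gives (1). The minimizers stay in a fixed ball because $\mathcal J$ is uniformly coercive and the continuation term has bounded oscillation. ∎

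### Proof of Lemma 2

Let $v\perp\mathcal S(x)$, and let $\Pi$ be the orthogonal projection onto $\operatorname{range}D(x)$. At input $x+v$ and in state $j$,

$$\Pi\big(y-\mu_K(x+v)\big)=\mu_j(x)-\mu_K(x)+\Pi w.$$

The right side is a sufficient statistic for the state at input $x$. So $x+v$ is at least as informative as $x$. By Jensen's inequality and the concavity of $h$,

$$Q(\beta,x)-Q(\beta,x+v)\ge\mathcal J(\beta,x)-\mathcal J(\beta,x+v).$$

Taking $v$ to be a small fixed multiple of the projection of $-\nabla\mathcal J$ onto $\mathcal S(x)^\perp$ proves (3).

If $m\ge K(n+1)$, then $[M_1\cdots M_K]$ is injective almost everywhere, and the means are linearly independent at every $x$.

Now let $m\ge k^2+k$, and suppose that a minimizer has $\operatorname{rank}D(x)=\rho<k$. By (3), there are $d_1,\dots,d_K\in\operatorname{range}D(x)$, with sum zero, such that $\nabla\mathcal J+\sum_jA_j^\top d_j=0$. For the two objectives, this reads

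$$\sum_jA_j^\top\gamma_j=0,\quad\gamma_j=d_j+2\beta_j\mu_j,\qquad\text{or}\qquad\sum_jA_j^\top\gamma_j=\bar\mu,\quad\gamma_j=d_j-\beta_jx.$$

We count the dimension of the semialgebraic set of such tuples $(x,\mu,\beta,d,A)$. Each tuple determines $M$ through $b_j=\mu_j-A_jx$.

If $\gamma\ne0$, the equation imposes $n$ independent linear conditions on $A$. The dimension is then at most

$$n+\big[Km-(m-\rho)(k-\rho)\big]+k+k\rho+(Kmn-n).$$

This is less than $Km(n+1)$, because $(m-\rho)(k-\rho)\ge m-k+1>k^2\ge k+k\rho$.

If $\gamma=0$ for regulation, every $\mu_j$ lies in $\operatorname{range}D(x)$, so $[\mu_1\cdots\mu_K]$ has rank at most $K-2$. This condition has codimension $2(m-K+2)>m\ge n$, and $x$ supplies only $n$ parameters. If $\gamma=0$ for revenue, summing the $\gamma_j$ gives $x=0$, so $D(0)$ is rank deficient. In every case, $M$ lies in a null set. ∎

### Proof of Lemma 3

The vector $(\log(\alpha_i/\alpha_K))_{i\le k}$ equals $D(x)^\top y$ plus a bounded term that does not depend on $y$. By separation, it is Gaussian, with parameters in a compact nondegenerate family. Hence the law of $\alpha$ is absolutely continuous and dominates a fixed measure $\lambda_0$ with positive density on the interior of $\Delta$. Since the entries of $P'$ are bounded below, the Doeblin condition follows. So does the last assertion of the lemma.

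Let $\mathsf P,\mathsf P'$ be the unperturbed and perturbed kernels, and let $\varrho,\varrho'$ be their stationary laws. The kernels differ by $O(\tau)$ in total variation. By the Doeblin condition, so do $\varrho$ and $\varrho'$.

Under $\varrho$, the conditional law of $j$ given $\beta$ is $\beta$. Indeed, Bayes' rule preserves this property, and it passes to the total variation limit. By (2), the unperturbed cost $\mathcal J$ has mean $g$ under $\varrho$.

The function $f=\sum_{t\ge0}\mathsf P^t(\mathcal J-g)$ is uniformly bounded and satisfies $f-\mathsf Pf=\mathcal J-g$. Therefore

$$\varrho'(\mathcal J+\chi)-g=\varrho'\big(\chi+(\mathsf P'-\mathsf P)f\big)=\varrho\big(\chi+(\mathsf P'-\mathsf P)f\big)+O(\tau^2).$$

Expand $\mathsf P'f$ to first order in $\delta$ and $P'-P$. A shifted Gaussian density has a Taylor remainder of size $O(|\delta|^2)$ in $L^1$, so this uses only the boundedness of $f$. The result is (4). ∎

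### Proof of Lemma 5

The function $\alpha\mapsto h(P^\top(\alpha,1-\alpha))$ is concave and Lipschitz on $[0,1]$. It therefore equals an affine function minus $\int(\alpha-a)_+\,\nu(da)$, for a finite positive measure $\nu$ on $(0,1)$. The affine part does not contribute to $\phi$, because $\mathbb E\alpha=\beta$.

Put $\ell=\log\frac\beta{1-\beta}$ and $\lambda_a=\log\frac a{1-a}$. With $\Phi$ the standard normal distribution function,

$$\mathbb E(\alpha-a)_+=\beta(1-a)\,\Phi\Big(\frac{\ell-\lambda_a+\Gamma/2}{\sqrt\Gamma}\Big)-a(1-\beta)\,\Phi\Big(\frac{\ell-\lambda_a-\Gamma/2}{\sqrt\Gamma}\Big).$$

Differentiating in $\Gamma$ gives

$$\phi=\sqrt{\frac{\beta(1-\beta)}{8\pi\Gamma}}\;e^{-\Gamma/8}\,\Psi(\ell,\Gamma),\qquad\Psi(\ell,\Gamma)=\int e^{-(\ell-\lambda_a)^2/(2\Gamma)}\sqrt{a(1-a)}\,\nu(da).\tag{11}$$

The function $\Psi$ is holomorphic for $\ell\in\mathbb C$ and $\operatorname{Re}\Gamma>0$. For real $\Gamma>0$,

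$$|\Psi(\ell,\Gamma)|\le Ce^{(\operatorname{Im}\ell)^2/(2\Gamma)}.\tag{12}$$

If $\nu=0$, then $\phi\equiv0$. Otherwise $\Psi>0$ at real arguments. A semialgebraic set of dimension at most one is a finite union of points and analytic arcs of algebraic curves. If it meets the graph of $\phi$ in an uncountable set, analyticity places one such arc in the graph. There are two possibilities.

*The coordinate $\Gamma$ varies along the arc.* On a subarc, $e^\ell$ is an algebraic function of $\Gamma$. By (11), so is $\Upsilon=e^{-\Gamma/8}\Psi(\ell,\Gamma)$, and neither function is zero.

Continue this identity analytically along a path in $\operatorname{Re}\Gamma>0$ that eventually follows the real axis to $+\infty$. Choose the path to avoid the finitely many singularities of the two algebraic functions and the zeros of $e^\ell$. By the Puiseux expansion of $e^\ell$ at infinity, $\operatorname{Im}\ell$ stays bounded. Then (12) gives $|\Upsilon|\le Ce^{-\Gamma/8}$. A nonzero algebraic function cannot decay faster than every power, so this is a contradiction.

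*The coordinate $\Gamma$ is constant along the arc.* Then $\ell$ varies, and $p(e^\ell,\Psi(\ell,\Gamma))=0$ for some nonzero polynomial $p$. This identity extends to all $\ell\in\mathbb C$. Every translate $\Psi(\ell+2\pi iN,\Gamma)$, $N\in\mathbb Z$, solves the same polynomial equation over the field of meromorphic functions. Two translates must therefore coincide.

So $\Psi(\cdot,\Gamma)$ has an imaginary period. By (12) it is bounded, and hence constant. But it is positive on the real axis and tends to zero as $\ell\to+\infty$, again a contradiction. ∎

### Proof of Lemma 6

At regular points, put $N=\nabla_Mg$, and let $N_0$ consist of its first $n$ columns. By (6), $N=\mathsf E[Gz^\top]$ for every optimal controller.

Partition the regular points according to $(\operatorname{rank}N,\operatorname{rank}N_0)$. Almost every separated $\theta$ is regular and is a Lebesgue density point of its own class. Fix such a $\theta$, and let $H$ be the Hessian of $g$ there.

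Suppose that $\eta^\top z=0$ almost surely, with $\eta=(v,\eta_0)\ne0$. Then $v\ne0$, and we normalize $|v|=1$. Note that $N\eta=0$. Take any $u=(u_1,\dots,u_K)$ with $u^\top N=0$. Let $Z$ be the parameter direction that changes $M$ by $u\eta^\top$ and leaves $P$ fixed. We compute $g(\theta+\epsilon Z)$ in two ways.

By density, the class of $\theta$ contains points $\theta+\epsilon_lZ+o(\epsilon_l)$ with $\epsilon_l\downarrow0$. So the $M$-block of $HZ$ is tangent at $N$ to the manifold of matrices of that rank. Such tangent vectors have the form $XN+NY$, and $u^\top(XN+NY)\eta=0$. Hence $\langle Z,HZ\rangle=0$. Also $\langle\nabla g,Z\rangle=u^\top N\eta=0$. Therefore

$$g(\theta+\epsilon Z)=g(\theta)+o(\epsilon^2).\tag{13}$$

On the other hand, put $a=u^\top G$. On the system $\theta+\epsilon Z$, apply the input $\xi+\tau av$, keeping the filter of $\theta$ with its nominal input $\xi$. Since $\eta^\top z=0$, the output mean in state $j$ changes by exactly

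$$\delta_j=\tau a\,(A_jv+\epsilon u_j).$$

The perturbation has size $O(|\tau|)$, uniformly for small $\epsilon$. By (4) and the second identity in (5),

$$g(\theta+\epsilon Z)\le g(\theta)+\tau\epsilon\,\mathsf E(u^\top G)^2+C\tau^2.$$

Choosing $\tau=-\epsilon\,\mathsf E(u^\top G)^2/(2C)$ contradicts (13) unless $u^\top G=0$ almost surely.

Thus $G\in\operatorname{range}N$ almost surely, and $\dim W\le\operatorname{rank}N\le\dim U$.

If $\dim U_0<n$, we can take $\eta=(v,0)$. The same argument then applies to $N_0$ and to every $u$ with $u^\top N_0=0$. It gives $\dim W\le\operatorname{rank}N_0\le\dim U_0$. ∎

### Proof of Lemma 7

Relabel $\vartheta$ so that $|\vartheta-\theta|\le\delta_0$. For small $\delta_0$, the matrices $D(x_t)$ of both $\theta$ and $\vartheta$ have singular values bounded away from zero.

*Step 1: Excitation.* For small $\delta_0$, there is $\kappa>0$ such that

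$$\mathbb P\big(|\eta^\top z_2|\ge\kappa|\eta|\big)\ge\kappa\qquad\text{for all }\eta.\tag{14}$$

This is clear for probing. For a controller, $x_2=\xi(P_\vartheta^\top\hat\alpha)$, where the law of the internal posterior $\hat\alpha$ dominates the measure $\lambda_0$ from the proof of Lemma 3.

If (14) failed, there would be $\vartheta_l\to\theta$, controllers $\xi_l$, and unit vectors $\eta_l\to\eta$ such that $\eta_l^\top(\xi_l(P_{\vartheta_l}^\top\alpha),1)\to0$ in $\lambda_0$-measure. Pass to an almost everywhere convergent subsequence and use the closure property. For one solution $h$ at $\theta$, and for almost every $\alpha$, some minimizer at $P^\top\alpha$ then satisfies $\eta^\top z=0$. The pairs consisting of a belief and such a minimizer form a compact set, so a Borel selection exists. This makes $\theta$ flat, a contradiction.

*Step 2: Mixtures.* Consider bounded means and weights in $\Delta_0$, with the unprimed means uniformly far apart. Then

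$$\mathrm{TV}\Big(\sum_j\beta_jN(\mu_j,I),\sum_j\beta_j'N(\mu_j',I)\Big)\ge c\min_\sigma\sum_j\big(|\beta_j-\beta'_{\sigma j}|+|\mu_j-\mu'_{\sigma j}|\big),\tag{15}$$

where $\sigma$ ranges over permutations.

To see this, take a convergent sequence along which the ratio of the total variation to the minimum tends to zero. The limiting mixtures agree, so by Fourier transformation their mixing measures agree. The minimum therefore tends to zero. Divide the difference of the densities by the minimum, expand to first order in $L^1$, and take Fourier transforms. A subsequential limit is a nontrivial identity

$$\sum_j(a_j+iv_j^\top\omega)\,e^{i\mu_j^\top\omega}\equiv0,$$

which is impossible for distinct $\mu_j$.

Let $q_t$ be the minimum in (15) for the two predictive laws of $y_t$, and let $\sigma_t$ attain it. The expected total variation between conditional laws is at most twice the total variation between the joint laws. Hence

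$$q:=\mathbb E(q_1+q_2+q_3)\le C\,\mathrm{TV}(\mathbb P,\mathbb P').$$

It remains to prove that $\mathsf d(\theta,\theta')\le Cq$. Since $\Theta$ is bounded, we may assume that $q$ is small.

*Step 3: Labels.* Write $P'[\sigma,\tau]=(p'_{\sigma i,\tau j})_{ij}$, and let $\alpha_t$ be the posterior under $\theta$. After matching by $\sigma_t$, the two posteriors differ by at most $Cq_t(1+|y_t|)$. Comparing the next beliefs gives

$$\big|(P-P'[\sigma_t,\sigma_{t+1}])^\top\alpha_t\big|\le Cq_t(1+|y_t|)+q_{t+1},\qquad t=1,2.\tag{16}$$

Given the past, the log-odds of $\alpha_t$ are a mixture of Gaussians from a compact nondegenerate family. So the law of $\alpha_t$ is dominated by a fixed finite absolutely continuous measure. It follows that $\mathbb P(|X^\top\alpha_t|<\zeta|X|)\to0$ as $\zeta\to0$, uniformly over matrices $X$.

Apply this to the finitely many matrices $P-P'[\sigma,\tau]$, and apply Markov's inequality to $q_t$ and $|y_t|$. By (16), there is an event $\mathcal E$ of probability at least $1-\kappa/2$ on which

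$$q_2\le Cq,\qquad|P-P'[\sigma_1,\sigma_2]|\le Cq,\qquad|P-P'[\sigma_2,\sigma_3]|\le Cq.$$

The entries of $P$ are distinct and $q$ is small, so at most one pair $(\sigma,\tau)$ satisfies $|P-P'[\sigma,\tau]|\le Cq$. Thus $\sigma_1=\sigma_2=\sigma_3=\sigma$ on $\mathcal E$, for a nonrandom $\sigma$.

Let $\eta^\top$ be a row of $M_j-M'_{\sigma j}$. On $\mathcal E$, we have $|\eta^\top z_2|\le q_2\le Cq$. The event $\mathcal E$ meets the event in (14), so $|\eta|\le Cq/\kappa$. Hence $\mathsf d(\theta,\theta')\le Cq$. ∎

### Proof of Theorem 3

Matrices of rank at most $n-K$ have codimension $K(m-n+K)>k$. So almost every $\theta$ has $\operatorname{rank}\bar A(\beta)\ge n-k$ for all $\beta\in\Delta$.

If the theorem fails, Egorov's theorem gives a compact set $E$ of such parameters, of positive measure, on which $\mathcal R_T=o(\log T)$ uniformly. Fix $T$ and put

$$\rho_t(\theta)=\mathbb E_\theta\operatorname{dist}^2\big(\nabla\mathcal J(\beta_t,x_t),\mathcal S(x_t)\big).$$

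By (2) and (3), $\mathcal R_T\ge c\sum_{t\le T}\rho_t-C$.

For $\theta\in E$ and $a\le m$, let $\theta^{t,a}$ be obtained by adding $\epsilon_t\mathbf e_a$ to every $b_j$, where $\epsilon_t=\zeta/\sqrt t$. This shift leaves $\mathcal S(x)$ unchanged. Using the parameter $\theta$, define

$$\mathcal T(x)=\mathcal S(x)+\operatorname{span}\{\nabla\mathcal J_j(x):j\le K\}.$$

Its dimension is at most $k^2+K<n-k$.

Under $\theta^{t,a}$, the gradient $\nabla\mathcal J(\beta,x)$ equals $\epsilon_tB(\beta)\mathbf e_a$ modulo $\mathcal T(x)$. Here $B=2\bar A^\top$ for regulation and $B=-I$ for revenue. Put

$$f_a(\beta,x)=\operatorname{dist}^2\big(B(\beta)\mathbf e_a,\mathcal T(x)\big).$$

These functions are bounded and Lipschitz in $\beta$, uniformly in $x$. Their sum is at least the square of the $(n-k)$th singular value of $B(\beta)$. By compactness, it is at least a constant $c_1>0$ on $E$.

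By Pinsker's inequality, the joint laws of the history, $x_t$, and $s_t$ under $\theta$ and $\theta^{t,a}$ are within $\zeta$ in total variation. The corresponding beliefs therefore satisfy $\mathbb E_\theta|\beta_t-\beta_t^{a}|\le C\zeta$. For a small fixed $\zeta$, this gives

$$\sum_a\rho_t(\theta^{t,a})\ge\epsilon_t^2\sum_a\mathbb E_{\theta^{t,a}}f_a(\beta_t^a,x_t)\ge\epsilon_t^2(c_1-C\zeta)\ge c/t.$$

Translation is continuous in $L^1$. So, for all $t$ beyond a threshold independent of $T$, the points $\theta\in E$ with every $\theta^{t,a}\in E$ make up at least half of $E$. Integrating over them gives $\int_E\rho_t\ge c/t$. Hence $\int_E\mathcal R_T\ge c\log T-C$, a contradiction. ∎

### Proof of Theorem 4

Let $x_i^*$ minimize $\sum_jp_{ij}\mathcal J_j$, and put $z_i^*=(x_i^*,1)$. With observed jumps, the benchmark minimizes each stage cost separately. Thus

$$\mathcal R_T\ge c\sum_{t=2}^T\mathbb E|x_t-x^*_{s_{t-1}}|^2.\tag{17}$$

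The vectors $z_i^*$ are rational in $\theta$, so their rank is locally constant outside a closed null set. Since $K\le n$, there is locally a smooth $\eta(\theta)=(v,\eta_0)$, with $|v|=1$, orthogonal to all of them.

Put $u_j=\mu_j(x_1^*)$ for regulation and $u_j=x_1^*$ for revenue. The $u_j$ all vanish only if the $\mu_j$ have a common zero, or if $\sum_jp_{1j}b_j=0$, respectively. We discard these null sets.

Let $\theta^\epsilon$ be obtained by replacing each $M_j$ with $M_j+\epsilon u_j\eta^\top$. Under $\theta^\epsilon$, the gradient of $\sum_jp_{1j}\mathcal J_j$ at $x_1^*(\theta)$ is

$$2\epsilon v\sum_jp_{1j}|u_j|^2\quad\text{(regulation)},\qquad-\epsilon|x_1^*|^2v\quad\text{(revenue)}.$$

Hence $|x_1^*(\theta^\epsilon)-x_1^*(\theta)|\ge c\epsilon$, locally uniformly. By (17) and the coercivity of the first stage cost, the Kullback–Leibler divergence between the two trajectory laws is at most

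$$C\epsilon^2\sum_{t\le T}\mathbb E_\theta(\eta^\top z_t)^2\le C\epsilon^2\big(1+\mathcal R_T(\theta)\big).\tag{18}$$

Suppose that the theorem fails. By Egorov's theorem, $\mathcal R_T=o(\sqrt T)$ uniformly on a compact set $E$ of positive measure, contained in one of these neighborhoods. Take $\epsilon=T^{-1/4}$. The maps $\theta\mapsto\theta^\epsilon$ converge to the identity in $C^1$, so for large $T$ some $\theta\in E$ has $\theta^\epsilon\in E$.

By (18), the total variation between the two trajectory laws tends to zero. At each $t\ge2$, the event $s_{t-1}=1$ has probability at least $p_0$. On this event, $x_t$ is at distance at least $c\epsilon/2$ from one of the two optimal inputs. Therefore

$$\mathcal R_T(\theta)+\mathcal R_T(\theta^\epsilon)\ge c\epsilon^2(T-1)\big(p_0-o(1)\big)\ge c\sqrt T,$$

a contradiction. ∎

## References

[1] S. Baltaoglu, L. Tong, and Q. Zhao, "Online learning and optimization of Markov jump affine models," arXiv:1605.02213, 2016.

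[2] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Adv. Appl. Math.*, vol. 7, 1986.

[3] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, vol. 60, 2012.

[4] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Oper. Res.*, vol. 62, 2014.

[5] I. Ziemann and H. Sandberg, "On a phase transition of regret in linear quadratic control: The memoryless case," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[6] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Logarithmic regret bound in partially observable linear dynamical systems," in *Proc. NeurIPS*, 2020.

[7] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

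[8] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[9] S. Qiang and M. Bayati, "Dynamic pricing with demand covariates," arXiv:1604.07463, 2016.

[10] G. Keller and S. Rady, "Optimal experimentation in a changing environment," *Rev. Econ. Stud.*, vol. 66, 1999.

[11] Y. Aviv and A. Pazgal, "A partially observed Markov decision process for dynamic pricing," *Manage. Sci.*, vol. 51, 2005.

[12] X. Zhou, Y. Xiong, N. Chen, and X. Gao, "Regime switching bandits," arXiv:2001.09390, 2020.

[13] Y. Xiong, N. Chen, X. Gao, and X. Zhou, "Sublinear regret for learning POMDPs," arXiv:2107.03635, 2021.

[14] A. Russo, A. M. Metelli, and M. Restelli, "Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models," arXiv:2501.18790, 2025.

[15] M. Jafarnia-Jahromi, R. Jain, and A. Nayyar, "Online learning for unknown partially observable MDPs," arXiv:2102.12661, 2021.

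[16] S. Wang, J. Blanchet, and P. Glynn, "Fast convergence of policy regret in learning stochastic optimal control," arXiv:2605.26361, 2026.

[17] J. Blanchet, L. Hao, and R. Xu, "Frequency-uniform log-regret reinforcement learning for diffusions," arXiv:2610.36758, 2026.

[18] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[19] J. Keppo, G. Moscarini, and L. Smith, "The demand for information: More heat than light," *J. Econ. Theory*, vol. 138, 2008.

[20] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[21] N. Ho and X. Nguyen, "On strong identifiability and convergence rates of parameter estimation in finite mixtures," *Electron. J. Statist.*, vol. 10, 2016.

[22] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, vol. 23, 1995.
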